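# The Computational Price of Contrastive Unsupervised Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive methods learn representations from blocks of similar points, without labels. Arora et al. (2019) introduced a latent class framework for these methods, asked whether they can compete with supervised learning, and showed that minimizing the usual loss does not. We show that a different algorithm does, and we determine how much computation this takes. Suppose there are $K$ latent classes, overlapping arbitrarily and each of probability at least $1/n$. Fix any supervised statistical query learner of complexity $n$, such as noisy gradient descent on a neural network. From unlabeled blocks of size $b$, we learn one $K$-dimensional representation whose mean classifier matches that learner, up to error $1/n$, on every binary task. For each fixed $b$ the optimal cost is $n^{\Theta(K^{1/\lfloor b/2\rfloor})}$. For $\log K\le b\le n$ it is $n^{\Theta(\log K)}$. The lower bounds hold against all algorithms relative to a random oracle, and for fixed $b$ against statistical query algorithms on an explicit family of one-hidden-layer networks. Pairs are statistically sufficient in both cases, so the benefit of larger blocks is computational.

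## 1 Introduction

*Contrastive learning* builds a representation $f$ from groups of points that are known to be similar. A linear classifier on top of $f$ is then used for tasks that were never seen in training. Its success is judged by a comparison: how close does that classifier come to a model trained with many labels?

Arora et al. (2019) made this question precise by assuming that similar points are independent draws from a common *latent class*. What they call the *ideal result* is a bound

$$L_{sup}(\widehat f)\le \alpha L_{sup}(f)+\text{(generalization error)}\qquad\forall f\in\mathcal F .$$

They showed that it fails when $\widehat f$ minimizes the contrastive loss over $\mathcal F$, and recovered a version of it for concentrated classes with a large margin. They also proposed using *blocks* of similar points in place of pairs. They left efficient optimization aside, and most later guarantees also assume that an unsupervised objective has been minimized.

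That assumption matters, because the supervised competitor is something we can actually train. If a task can be learned efficiently with labels, can it be learned efficiently from blocks? We answer this question as follows.

1. We turn any supervised statistical query learner into a contrastive algorithm. The mean classifier of the resulting representation competes with that learner on *every* task, with leading constant $\alpha=1$. We assume no separation, concentration, realizability or rank condition.
2. We bound the cost in terms of the block size $b$ and the number of classes $K$. The exponent is $O(K)$ for pairs and $O(\sqrt K)$ for blocks of four. It falls to $O(\log K)$ for blocks of logarithmic size, which are in general far too small to identify the classes.
3. We prove matching lower bounds for every fixed $b$ and throughout the logarithmic regime. They hold even when the classes are disjoint and minimizing the contrastive loss would succeed from few pairs.

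Sections 2 and 3 describe the setting and the results. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 some consequences. Earlier work is discussed in Section 7. The longer proofs are in the Appendix.

## 2 Framework for Efficient Contrastive Learning

A single parameter $n\ge2$ will bound the complexity of the supervised learner, the rarity of the classes and the desired accuracy. Norms are Euclidean for vectors and spectral for matrices.

### Latent Classes and Blocks

There is a set $\mathcal C$ of at most $K\le n$ classes, a distribution $\rho$ on $\mathcal C$ with $\rho(c)\ge1/n$, and an arbitrary distribution $\mathcal D_c$ on $\mathcal X$ for each class. We write $\mathbb E_c$ for expectation under $\mathcal D_c$, and $\mathbb E$ for expectation under the marginal $\mathcal D=\sum_c\rho(c)\mathcal D_c$.

A *block of size $b$* consists of $b$ independent draws from $\mathcal D_c$, for a hidden $c\sim\rho$. A block of size two is a similar pair $(x,x^+)$. The unsupervised algorithm knows $K$ and $n$ and receives independent blocks.

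### Supervised Tasks

A $t$-way task is a tuple $\mathcal T=(c_1,\dots,c_t)$ of distinct classes, with uniformly distributed labels. A classifier $\pi$ maps each point to a probability vector over the $t$ labels. Its error is

$$\operatorname{err}(\mathcal T,\pi)=1-\frac1t\sum_{i=1}^t\mathbb E_{c_i}\pi_i .$$

### Evaluation Metric for Representations

**Definition 2.1 (Mean classifier).** Let $\mu_c=\mathbb E_cf$. The mean classifier of $f$ on $\mathcal T$ is

$$\pi^f(x)=\operatorname{softmax}\big(f(x)^T\mu_{c_1},\dots,f(x)^T\mu_{c_t}\big).$$

We write $\operatorname{err}^\mu(\mathcal T,f)$ for its error, and $\operatorname{err}^{lin}(\mathcal T,f)$ for the infimum of the errors of deterministic affine classifiers on $f$.

Sampling from a softmax is the same as adding independent Gumbel biases and taking the largest score. Hence $\operatorname{err}^{lin}\le\operatorname{err}^\mu$. Our upper bound concerns the larger quantity and our main lower bound the smaller one.

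### The Supervised Competitor

We use the statistical query model of Kearns (1998).

**Definition 2.2 (Supervised learner).** A learner $A$ of complexity $n$ makes at most $n$ adaptive queries $\phi:\mathcal X\to[-1,1]$, receives a vector in $\mathbb R^t$ for each, and outputs a classifier whatever the answers were. An answer is *valid* for $\mathcal T$ if its $i$-th coordinate is within $1/n$ of $\mathbb E_{c_i}\phi$ for all $i$. Let $\operatorname{err}_A(\mathcal T)$ be the least $e$ such that, under every fixed rule for giving valid answers, $A$ has error at most $e$ with probability at least $1/2$ over its coins.

Gradient descent on any architecture and any loss with bounded gradients is such a learner, since each coordinate of the gradient takes $t$ queries. Suppose Gaussian noise of inverse polynomial variance is added to the gradients. Then, for a sufficiently large polynomial $n$, the choice of valid answers changes the law of the whole trajectory by $o(1)$ in total variation. In that case $\operatorname{err}_A$ is essentially the median test error of training with unlimited labels.

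We count *steps*. A step is a run of $A$, an evaluation at one point of a function produced by $A$, a random draw, or an operation on real numbers. Eigendecompositions take polynomially many steps.

## 3 Overview of Analysis and Results

Our first result says that computation can replace labels.

**Theorem 4.1 (Informal binary version).** *With blocks of size $2m$ and $n^{O(mK^{1/m})}$ steps, one can learn $\widehat f:\mathcal X\to\mathbb R^K$ such that*

$$\operatorname{err}^\mu(\mathcal T,\widehat f)\le \operatorname{err}_A(\mathcal T)+1/n\qquad\text{for every binary task }\mathcal T .$$

One cannot do this by first recovering the classes. In general that requires blocks of size $2K-1$, even with infinite data (Rabani et al., 2014; Vandermeulen and Scott, 2019).

We maintain a set of features instead, and treat the mean feature vector of a class as a stand-in for the class. Blocks give a short list that contains all these means. We run $A$ on every tuple of candidates from the list. Pairs then let us check whether the runs on the true means were answered correctly, *without knowing which runs those are*. A failed check yields a new feature, and this can happen only polynomially often.

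The search over candidates may look wasteful. Our second result shows that it cannot be avoided.

**Theorem 5.3 (Informal version).** *Any method that uses $A$ as a black box needs $n^{\Omega(K^{1/\lfloor b/2\rfloor}+\log K)}$ steps when $b\le n$. This holds even if $A$ is nearly perfect and the method only has to beat random guessing on one task.*

For binary tasks and large $K\le n^{1/8}$, the resulting picture is as follows.

| Block size | Optimal number of steps |
|---|---|
| $2$ or $3$ | $n^{\Theta(K)}$ |
| $4$ or $5$ | $n^{\Theta(\sqrt K)}$ |
| $2m$ or $2m+1$, with $m$ fixed | $n^{\Theta(K^{1/m})}$ |
| $\log K\le b\le n$ | $n^{\Theta(\log K)}$ |
| $b\ge n^{C}$, for an absolute constant $C$ | $n^{O(1)}$ |

When $b$ grows but stays below $\log K$, our exponents are within a factor $O(b)$ of each other. The last row is explained in Section 6.

## 4 Guaranteed Competitive Classification

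**Theorem 4.1.** *Let $A$ be a learner of complexity $n$ for $t$-way tasks, and let $1\le m\le b/2$ be an integer. There is an algorithm that draws $n^{O(m)}$ blocks, takes $n^{O(tmK^{1/m})}$ steps, and outputs $\widehat f:\mathcal X\to\mathbb R^K$ such that, with probability at least $1-2^{-n}$,*

$$\operatorname{err}^\mu(\mathcal T,\widehat f)\le\operatorname{err}_A(\mathcal T)+\frac1n\qquad\text{for all $t$-way tasks }\mathcal T .$$

*The function $\widehat f$ can be evaluated in $n^{O(1)}$ steps. All implied constants are absolute.*

**Remark.** The competitor is retrained for each task, while $\widehat f$ is learned once. The representation is assembled from functions produced by $A$ and need not lie in the class that $A$ trains. This is why the counterexamples of Arora et al. do not apply.

**Remark.** On binary tasks the theorem can be read in terms of the hinge loss. Clipping a predictor of hinge loss $L$ to $[-1,1]$ gives a classifier of error at most $L/2$. The squashed mean classifier $\tanh\big(\widehat f^T(\mu_{c_1}-\mu_{c_2})/2\big)$ has hinge loss exactly $2\operatorname{err}^\mu$. So if $A$ attains hinge loss $L$, the squashed mean classifier attains $L+2/n$.

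### 4.1 Checking a Simulation with Pairs

Let $g:\mathcal X\to[-1,1]^d$ be a feature map with $g_1\equiv1$. Define

$$u_c=\mathbb E_cg,\qquad S=I+\mathbb E[gg^T],\qquad \widehat p_c(x)=u_c^TS^{-1}g(x).$$

The function $\widehat p_c$ is the ridge regression estimate of the density $p_c=d\mathcal D_c/d\mathcal D$. For $\phi:\mathcal X\to[-1,1]$, let

$$a_\phi=S^{-1}\mathbb E[g\phi],\qquad r_\phi=\phi-a_\phi^Tg,\qquad\Delta(\phi)=\mathop{\mathbb E}_{(x,x^+)}\big[r_\phi(x)\,r_\phi(x^+)\big].$$

These three quantities can be estimated without labels. Since $\mathbb E[\widehat p_c\phi]=a_\phi^Tu_c$ and $x,x^+$ are independent given the class,

$$\Delta(\phi)=\sum_c\rho(c)\big(\mathbb E_c\phi-\mathbb E[\widehat p_c\phi]\big)^2. \tag{1}$$

So one statistic of pairs certifies that $a_\phi^Tu_c$ is a good answer to the query $\phi$, for all classes at once.

The proof of the theorem rests on two lemmas. The first says that a failed check makes progress.

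**Lemma 4.2.** *Let $\Phi(g)=\sum_c\rho(c)\,u_c^TS^{-1}u_c$. Then $0\le\Phi(g)\le K$, and appending $\phi$ to $g$ increases $\Phi$ by at least $\Delta(\phi)/2$.*

*Proof.* Since $0\le p_c\le1/\rho(c)$ and $\mathbb Ep_c=1$,

$$u_c^TS^{-1}u_c=\max_w\,(2w^Tu_c-w^TSw)\le\sup_w\mathbb E\big[2p_c\,w^Tg-(w^Tg)^2\big]\le\mathbb Ep_c^2\le\frac1{\rho(c)}.$$

This gives the first claim. By the block inversion formula, appending $\phi$ increases $u_c^TS^{-1}u_c$ by

$$\frac{(\mathbb E_c\phi-a_\phi^Tu_c)^2}{1+\mathbb E\phi^2-a_\phi^TSa_\phi}.$$

The denominator is a Schur complement of a positive definite matrix, so it lies in $(0,2]$. Now use (1). ∎

Note that $\Phi(g)$ is the expected inner product of the whitened features $S^{-1/2}g$ on a similar pair. It is therefore a contrastive objective.

The second lemma is the only place where the block size enters.

**Lemma 4.3.** *Let $\xi,\delta\in(0,1)$ with $d,1/\xi\le n^{O(1)}$. From $n^{O(m)}\log(2/\delta)$ blocks of size $2m$, and with $n^{O(mK^{1/m})}\log(2/\delta)$ steps and evaluations of $g$, one can compute a list $V\subset[-1,1]^d$ such that, with probability at least $1-\delta$, every $u_c$ is within distance $\xi$ of $V$.*

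The proof is in Appendix A.1.

### 4.2 The Algorithm

Set

$$\eta=\frac1{10n},\qquad\theta=\frac{\eta^2}{3n},\qquad d_{\max}=1+\Big\lceil \frac{2K}\theta\Big\rceil,\qquad\xi=\frac{\eta}{2nd_{\max}},\qquad\delta=\frac{2^{-n}}{3d_{\max}},$$

and $J=\lceil\log_2(K^t/\delta)\rceil$. Start from $g=(1)$ and perform the following round at most $d_{\max}$ times.

1. **List.** Compute $V$ by Lemma 4.3.
2. **Whiten.** Let $B=\widetilde S^{-1/2}$, where $\widetilde S\succeq I$ is the empirical version of $S$, with $\|B^2-S^{-1}\|\le\xi$.
3. **Simulate.** For every $\mathbf v=(v_1,\dots,v_t)\in V^t$, run $A$ with fresh coins $J$ times. Answer a query $\phi$ by $(\widetilde a_\phi^Tv_i)_{i\le t}$, where $\widetilde a_\phi$ estimates $a_\phi$ within $\xi$. Also form the classifier
$$\sigma^{\mathbf v}=\operatorname{softmax}\big(n\,v_1^TB^2g,\dots,n\,v_t^TB^2g\big).$$
The *tests* are all queries made, all coordinates of the outputs of $A$, and all coordinates of the classifiers $\sigma^{\mathbf v}$.
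4. **Check.** Estimate $\Delta(\phi)$ within $\theta$ for every test. If some estimate exceeds $2\theta$, append one such test to $g$ and begin the next round.
5. **Output.** Otherwise, estimate $B\,\mathbb E_{(x,x^+)}[g(x)g(x^+)^T]\,B$ by a symmetric matrix, within $\xi^2/(2n)$. Let the rows of $P$ be its top $K$ orthonormal eigenvectors, padded with zero rows if $d<K$. Return $\widehat f=\sqrt n\,PBg$.

The last step, like Lemma 4.3, uses a standard perturbation bound.

**Fact 4.4.** *Let $M=\sum_c\rho(c)z_cz_c^T$, and let $\widetilde M$ be symmetric with $\|\widetilde M-M\|\le\lambda$. Let $U$ be the span of the top $K$ eigenvectors of $\widetilde M$, or the whole space if its dimension is smaller. Then $\operatorname{dist}(z_c,U)^2\le2n\lambda$ for all $c$.*

*Proof.* As $M$ has rank at most $K$, the $(K+1)$-st eigenvalue of $\widetilde M$ is at most $\lambda$. So every unit vector $e\perp U$ satisfies $\rho(c)(e^Tz_c)^2\le e^TMe\le2\lambda$. ∎

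### 4.3 Proof of Theorem 4.1

***Step 1 (estimation).*** In each round, use fresh blocks for each of the five parts. In the third part, use a separate sample for each of the $n$ positions in the query sequence, shared by all runs. Then every function that we average is independent of the sample on which it is averaged.

Because $S,\widetilde S\succeq I$, the quantities estimated in parts 2 to 5 are $n^{O(1)}$-Lipschitz functions of expectations of $[-1,1]$-valued functions of one or two points. There are $n^{O(tmK^{1/m})}$ such expectations. By Hoeffding's inequality and a union bound, $n^{O(m)}$ blocks make all the estimates of a round accurate, except with probability $\delta$. The list fails with probability at most $\delta$. We assume from now on that neither failure occurs in any round.

***Step 2 (termination).*** An appended test has $\Delta(\phi)\ge\theta$. By Lemma 4.2, at most $2K/\theta$ tests are appended, so the algorithm reaches its output. The bounds on blocks and steps follow. Every coordinate of $g$ after the first is a function produced by $A$ or a softmax coordinate of linear forms in earlier coordinates. This gives the cost of evaluating $\widehat f$.

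In the last round every test has $\Delta(\phi)\le3\theta=\eta^2/n$. By (1),

$$\big|\mathbb E_c\phi-\mathbb E[\widehat p_c\phi]\big|\le\eta\qquad\text{for every class $c$ and every test $\phi$.}\tag{2}$$

***Step 3 (one simulated run is a successful supervised run).*** Fix a round and a task $\mathcal T$. Let $\mathbf v$ consist of the candidates nearest to $u_{c_1},\dots,u_{c_t}$. Condition on everything before part 3 of the round, and on the samples used in part 3. The simulated answers then follow a fixed rule $\mathcal R$, independent of the coins of $A$.

Let $\mathcal R'$ agree with $\mathcal R$ whenever the answer of $\mathcal R$ is valid, and give the exact answer otherwise. This is a valid rule. So, except with probability $2^{-J}$, one of the $J$ coin sequences used for $\mathbf v$ would lead under $\mathcal R'$ to error at most $\operatorname{err}_A(\mathcal T)$. A union bound over tasks costs $\delta$ per round. The total failure probability is therefore at most $3d_{\max}\delta=2^{-n}$.

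Now consider the last round. Since $\|a_\phi\|,\|v_i\|\le\sqrt d$, every query that was made satisfies

$$|\widetilde a_\phi^Tv_i-a_\phi^Tu_{c_i}|\le2\xi\sqrt d\le\eta .$$

By (2), its answer is within $2\eta\le1/n$ of the truth. So the runs for $\mathbf v$ under $\mathcal R$ and $\mathcal R'$ coincide. One of them outputs a classifier $\pi$ with $\operatorname{err}(\mathcal T,\pi)\le\operatorname{err}_A(\mathcal T)$, and the coordinates of $\pi$ are tests.

***Step 4 (the mean classifier is as good).*** Let $\Gamma=\frac1t\mathbb E\max_i\widehat p_{c_i}$. Applying (2) to the coordinates of $\pi$ gives

$$1-\operatorname{err}(\mathcal T,\pi)\le\frac1t\,\mathbb E\sum_i\widehat p_{c_i}\pi_i+\eta\le\Gamma+\eta.\tag{3}$$

At every point,

$$|v_i^TB^2g-\widehat p_{c_i}|\le\xi\sqrt d+\xi d\le\eta/n.\tag{4}$$

For $z\in\mathbb R^t$ and $\sigma=\operatorname{softmax}(nz)$, the sum of $n\,\sigma^Tz$ and the entropy of $\sigma$ equals $\ln\sum_ie^{nz_i}$. Hence $\sigma^Tz\ge\max_iz_i-(\ln t)/n$. Combine this with (4), and apply (2) to the coordinates of $\sigma^{\mathbf v}$:

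$$1-\operatorname{err}(\mathcal T,\sigma^{\mathbf v})\ge\Gamma-\frac{2\eta+\ln t}{nt}-\eta\ge\Gamma-2\eta-\frac1{en}.\tag{5}$$

It remains to compare $\sigma^{\mathbf v}$ with $\pi^{\widehat f}$. Fact 4.4 with $z_c=Bu_c$ gives $\|(I-P^TP)Bu_c\|\le\xi$. Since $\widehat f^T\mu_c=n\,g^TBP^TPBu_c$,

$$|\widehat f^T\mu_c/n-\widehat p_c|\le\xi\sqrt d+\xi d\le\eta/n .$$

Together with (4), this shows that the scores inside $\pi^{\widehat f}$ and $\sigma^{\mathbf v}$ differ by at most $2\eta$. Each coordinate of the softmax is $\frac12$-Lipschitz in the maximum norm, so the two errors differ by at most $\eta$. By (3) and (5),

$$\operatorname{err}^\mu(\mathcal T,\widehat f)\le\operatorname{err}_A(\mathcal T)+4\eta+\frac1{en}\le\operatorname{err}_A(\mathcal T)+\frac1n.\qquad∎$$

## 5 Limitations of Small Blocks

In our hard models, each point carries its label in encrypted form, together with a faint clue about the key. Averaging the clues over a known class reveals the key. Within unlabeled blocks, the clues of the different classes cancel.

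### 5.1 The Hard Models

Say that offsets $(\alpha_c)_{c\in\mathcal C}$ in $(\mathbb R/\mathbb Z)^r$ have *strength* $\ell$ if $\sum_ce^{2\pi\mathrm i\,\nu^T\alpha_c}=0$ for every nonzero $\nu\in\mathbb Z^r$ with $\|\nu\|_1\le\ell$.

**Lemma 5.1.** *Let $b\ge2$ and $m=\lfloor b/2\rfloor$, and let $K$ exceed an absolute constant. There are offsets of strength $\min(b,r)$ with $2\le|\mathcal C|\le K$ and $\Omega(K^{1/m}+\log K)\le r\le K$. If $K\ge(8m)^m$, there are offsets of strength $b$ with $2\le|\mathcal C|\le K$ and $K^{1/m}/8\le r\le K$.*

The proof is in Appendix A.2. Throughout this section, $K_0\le K\le n^{1/8}$ and $2\le b\le n$. Here $K_0$ is a large absolute constant, chosen in particular so that $r\ge100$. Fix a prime $q\in(n^{1/7}/2,\,n^{1/7}]$, so that $K\le q$, and put

$$\gamma=\frac1{q\sqrt b},\qquad Q=\lfloor q^{r/10}\rfloor=n^{\Omega(r)} .$$

Identify the classes with distinct elements of $\mathbb Z_q$, and let $\rho$ be uniform.

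A model is specified by a key $s\in\mathbb Z_q^r$ and a function $H:\mathbb Z_q^r\times\mathbb Z_q^r\to\mathbb Z_q$. A point $x=(z,y,w)$ of class $c$ is drawn as follows.

- The clue $z=(i,\omega,\sigma)\in[r]\times\{0,\frac14\}\times\{\pm1\}$ has density $1+\gamma\sigma\cos2\pi(s_i/q+\alpha_{c,i}-\omega)$ with respect to the uniform distribution.
- Independently, $y$ is uniform in $\mathbb Z_q^r$, and $w=H(s,y)+c$.

The classes have disjoint supports. They are also easy in two other senses.

**Labels make the problem computationally easy.** The query $\sigma\,\mathbf 1\{i=i_0,\omega=\omega_0\}$ has mean $\frac\gamma{2r}\cos2\pi(s_{i_0}/q+\alpha_{c,i_0}-\omega_0)$ under class $c$. Since $2rq^2\sqrt b\le n$, these $2r$ queries determine each $e^{2\pi\mathrm i(s_i/q+\alpha_{c_1,i})}$ within $\sqrt2/q$. Distinct $q$-th roots of unity are at least $4/q$ apart. So each guess $c'$ for $c_1$ yields a key $s'$ by rounding, and the correct guess yields $s$.

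The learner $A$ then queries the at most $K$ classifiers $\mathbf 1\{w=H(s',y)+c'\}$ and returns the one that appears best. It has complexity at most $n$, and $\operatorname{err}_A(\mathcal T)\le2/n$ on every binary task.

**Pairs make the problem statistically easy.** Let $f_{s'}(x)\in\mathbb R^q$ be the indicator vector of $w-H(s',y)$, and let $\mathcal F=\{f_{s'}:s'\in\mathbb Z_q^r\}$. Theorem 4.5 of Arora et al. bounds the average hinge loss of the mean classifier of the empirical contrastive minimizer. The bound is a sum of three terms: the contrastive loss of any $f\in\mathcal F$ on distinct classes, a multiple of its intraclass deviation, and a Rademacher generalization term. For $f=f_s$ the first two vanish. So $M$ pairs give loss $O(\sqrt{r\log q/M})$ with probability $0.99$.

Nevertheless, the clues in a block say almost nothing about the key.

**Lemma 5.2.** *Under any two keys, the laws of the $b$ clues in a block are within total variation distance $q^{-r}$. They are equal if the offsets have strength $b$.*

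*Proof.* The joint density of the clues is

$$\sum_{I\subseteq[b]}\gamma^{|I|}\Big(\prod_{l\in I}\sigma_l\Big)\mathop{\mathbb E}_{c\sim\rho}\prod_{l\in I}\cos2\pi(s_{i_l}/q+\alpha_{c,i_l}-\omega_l).$$

The product of cosines is a linear combination of the functions $e^{2\pi\mathrm i\,\nu^T(s/q+\alpha_c)}$ with $\|\nu\|_1\le|I|$. Its coefficients do not depend on $s$ or $c$. If $|I|$ is at most the strength, only $\nu=0$ survives the average over $c$, so the term does not depend on $s$.

Any remaining terms have $|I|>r$. They are orthogonal under the uniform distribution, because of the signs $\sigma_l$. Their sum therefore has squared $L^2$ norm at most $\sum_{j>r}(b\gamma^2)^j\le q^{-2r}$, and hence $L^1$ norm at most $q^{-r}$. ∎

### 5.2 A Lower Bound for All Algorithms

**Theorem 5.3.** *Use the first offsets of Lemma 5.1, so that $Q=n^{\Omega(K^{1/\lfloor b/2\rfloor}+\log K)}$. Choose $s$ and $H$ uniformly at random. Consider any algorithm that receives $Q$ blocks, makes at most $Q$ calls to $H$, and outputs a deterministic program $f:\mathcal X\to\mathbb R^Q$ making at most $Q$ calls to $H$ per input. Then, with the minimum taken over binary tasks,*

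$$\mathbb E\min_{\mathcal T}\operatorname{err}^{lin}(\mathcal T,f)\ge\frac12-\frac3q .$$

The proof is in Appendix A.3. The algorithm may use any objective, any number of negative samples and unlimited computation between calls. Each function produced by the learner $A$ above can be evaluated with at most one call to $H$. So the theorem bounds the number of steps in any black-box version of Theorem 4.1.

### 5.3 An Explicit Lower Bound for Gradient Methods

Now take $H(s,y)=s^Ty$. Then $f_s$ is a function of the single integer $w-s^Ty$, which takes $O(rq^2)$ values. It is therefore a one-hidden-layer ReLU network of width at most $n$.

A *contrastive query* is a $[-1,1]$-valued function of $\lfloor r/(4b)\rfloor$ independent blocks. This covers, after scaling, the gradient of any contrastive loss whose terms involve at most that many positive and negative blocks.

**Theorem 5.4.** *Fix $b$, let $K$ be large in terms of $b$, and use offsets of strength $b$, so that $Q=n^{\Omega(K^{1/\lfloor b/2\rfloor})}$. Consider any algorithm that makes $Q$ adaptive contrastive queries and outputs a representation $f$, of any dimension, with $\|f(\cdot)\|\le Q$. There is a rule for answering within $1/Q$ under which the following holds with probability at least $1-1/q$, over a uniform key and the algorithm's coins. On every binary task, every linear classifier on $f$ with rows of norm at most $Q$ has hinge loss and base-2 logistic loss at least $1-2/q$.*

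The zero representation has loss $1$, so essentially nothing is learned. The proof is in Appendix A.4. This explicit family can be solved from raw pairs by Gaussian elimination, so the restriction to queries is necessary here. Theorem 5.3 has no such restriction.

## 6 Multiclass Tasks, Few Labels and Large Blocks

**Full multiclass classification.** Suppose $\operatorname{err}_A\le\varepsilon$ on all binary tasks, and learn $\widehat f$ with $t=2$. For any scores $z$,

$$1-\operatorname{softmax}_i(z)\le\sum_{j\ne i}\frac{e^{z_j}}{e^{z_i}+e^{z_j}} .$$

The score $\widehat f^T\mu_c$ does not depend on the task. Averaging therefore shows that $\operatorname{err}^\mu\le(K-1)(\varepsilon+1/n)$ on the task containing all classes. So when the binary tasks can be learned accurately, the full problem is solved at the binary cost.

**Labeled sample complexity.** By (3) and (5), the final list of classifiers $\{\sigma^{\mathbf v}\}$ contains one of error at most $\operatorname{err}_A(\mathcal T)+1/n$. By Hoeffding's inequality, selecting from this list with $O(tmK^{1/m}\log n/\varepsilon^2)$ labeled examples loses at most $\varepsilon$ more, with probability $0.99$. For binary tasks and $b\ge\log K$, this is $O(\log K\log n/\varepsilon^2)$ labels.

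**Very large blocks.** Suppose $b\ge2d_{\max}/\xi^2$, which is $n^{O(1)}$. By Markov's inequality, the average of $g$ over a block from class $c$ is within $\xi$ of $u_c$ with probability at least $1/2$. The averages of $n^{O(1)}$ blocks can then replace Lemma 4.3, and the algorithm takes $n^{O(t)}$ steps.

## 7 Related Work

The framework, the mean classifier and the use of blocks are due to Arora et al. (2019). Their analysis of negative sampling was refined by Ash et al. (2022) and Awasthi et al. (2022), among others. Tosh et al. (2021), Lee et al. (2021) and HaoChen et al. (2021) prove downstream guarantees for near-minimizers of self-supervised objectives, and Li et al. (2026) study statistical consistency. Saunshi et al. (2022) show that analyses which ignore the function class can be vacuous. Shen (2025) and Yan et al. (2025) study the complexity of fitting contrastive objectives, without a supervised competitor. Shidani et al. (2024) report empirical gains from more views. We know of no published result that determines the cost of matching a general supervised learner as a function of the block size.

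The closest algorithmic precedent is *co-training*. For two classes and conditionally independent views, Blum and Mitchell (1998) reduce learning to noise-tolerant supervised learning, given a weak initial predictor. Balcan and Blum (2010) learn halfspaces in this setting from one label. Steinhardt and Liang (2016) handle many classes with three views, assuming an additive loss, a seed model and full-rank conditional risk matrices. Theorem 5.3 shows that without assumptions of this kind, three views still require exponential time. Tradeoffs involving batch size are known for particular models, such as mixed linear regression (Kong et al., 2020).

Our proofs borrow several ideas.

- Listing hidden parameters from moments that do not identify them is the method of Diakonikolas and Kane (2020). Their covers have exponent $O(m^2K^{1/m})$, which has the right order for fixed $m$ but gives $\log^2K$ for logarithmic blocks. We therefore prove the form we need directly, using random contractions in the spirit of Barak et al. (2015).
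- Adding failed tests until none remain is the argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Running a query algorithm against the current model appears in Feldman (2017).
- Step 4 follows the reasoning of decision calibration (Zhao et al., 2021) and loss outcome indistinguishability (Gopalan et al., 2023). Those works use labels, and identity (1) is what removes them here.
- The offsets adapt the power-sum constructions of coding theory, whose use for cubature appears in Kuperberg (2006). Theorem 5.4 uses the orthogonality argument of Blum et al. (1994).

## 8 Conclusion

In the latent class framework, unlabeled blocks suffice to match any supervised statistical query learner on every task, using only the mean classifier. The block size determines the computation required. Moving from $2m$ to $2m+1$ points does not change the order of the exponent, while moving to $2m+2$ does. Logarithmic blocks are as good as blocks of size $n$.

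These are worst-case statements, and our algorithm is not meant to be practical. Three questions remain open: the exact exponent for slowly growing $b$, the exact block size at which the cost becomes polynomial, and which properties of real data make the search over candidates unnecessary.

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 4.3

We first guess a vector to constant accuracy, and then repeat at smaller scales.

**Lemma A.1.** *Let $\Pi\succeq0$ act on $(\mathbb R^d)^{\otimes m}$, with $\operatorname{tr}\Pi\le4K$. In $(2d)^{O(m)}$ steps one can sample a vector $\widehat w$ such that every $w$ with $\|w\|\le1$ and $(ww^T)^{\otimes m}\preceq\Pi$ satisfies*

$$\Pr\big[\|\widehat w-w\|\le1/8\big]\ge e^{-O(mK^{1/m})}.$$

*Proof.* Let $k=\lceil2000(4K)^{1/m}\rceil$ and $\Pi_0=\Pi$. For $j=0,\dots,m-1$, the operator $\Pi_j$ acts on $m-j$ tensor factors. Let $R_j$ be its partial trace over all factors but the first. Let $W_j$ be the span of the top $\min(k,d)$ eigenvectors of $R_j$. Draw a standard Gaussian vector $y_j$ in $W_j^\perp$, and set

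$$\Pi_{j+1}=(y_j\otimes I)^T\,\Pi_j\,(y_j\otimes I).$$

Then $\operatorname{tr}R_j=\operatorname{tr}\Pi_j$ and $\operatorname{tr}\Pi_{j+1}=y_j^TR_jy_j$. Finally, pick $j$ uniformly and output a uniform point of the ball of radius $2$ in $W_j$.

Fix $w$. Call step $j$ *close* if $\operatorname{dist}(w,W_j)\le1/16$. If it is not close, let $e$ be the unit vector along the projection of $w$ onto $W_j^\perp$. Write $y_j=\zeta_je+y'$ with $y'\perp e$. Given the past, $\zeta_j$ is standard normal and independent of $y'$, and the expectation of $y'^TR_jy'$ is at most $\operatorname{tr}\Pi_j$. Call the step *lucky* if

$$\zeta_j^2\ge k\qquad\text{and}\qquad y'^TR_jy'\le2\operatorname{tr}\Pi_j .$$

This has conditional probability at least $e^{-O(k)}$. Since $e^TR_je\le\operatorname{tr}\Pi_j/k$, a lucky step satisfies

$$\operatorname{tr}\Pi_{j+1}\le2\zeta_j^2\,e^TR_je+2y'^TR_jy'\le\frac{6\zeta_j^2}k\operatorname{tr}\Pi_j,\qquad (y_j^Tw)^2\ge\frac{\zeta_j^2}{256}.$$

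With probability at least $e^{-O(mk)}$, every step is close or lucky. They cannot all be lucky. If they were, the scalar $\Pi_m$ would satisfy

$$\prod_j\frac{\zeta_j^2}{256}\le\prod_j(y_j^Tw)^2\le\Pi_m\le4K\prod_j\frac{6\zeta_j^2}k ,$$

which gives $1\le4K(1536/k)^m<1$.

So on this event some step is close. We pick it with probability at least $1/m$. The output then lands within $1/16$ of the projection of $w$ onto $W_j$ with probability at least $32^{-k}$. ∎

*Proof of Lemma 4.3.* Put $\epsilon=\xi/(4d)$ and $\kappa=(\epsilon/\sqrt d)^m$. For a block $(x_1,\dots,x_{2m})$, the matrix

$$\big(g(x_1)\otimes\dots\otimes g(x_m)\big)\big(g(x_{m+1})\otimes\dots\otimes g(x_{2m})\big)^T$$

has entries in $[-1,1]$ and expectation $\sum_c\rho(c)(u_cu_c^T)^{\otimes m}$. With the stated number of blocks, its symmetrized average is within $\kappa^2/(2n)$ of this expectation, with probability at least $1-\delta/2$. Fact 4.4 then gives a subspace $U$ of dimension at most $K$ with $\operatorname{dist}(u_c^{\otimes m},U)\le\kappa$ for all $c$.

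Fix $c$ and let $u=u_c/\|u_c\|$. Since $g_1\equiv1$ we have $1\le\|u_c\|\le\sqrt d$, so also $\operatorname{dist}(u^{\otimes m},U)\le\kappa$. We describe a sampler that depends only on $U$ and has a good chance of landing near $u$.

*One scale.* Let $L$ be a known orthogonal projection, and suppose $\|Lu\|\le\lambda$ with $\lambda\ge\epsilon$. Set $w=Lu/\lambda$. Then $w^{\otimes m}$ has norm at most $1$ and lies within $\kappa/\lambda^m\le d^{-m/2}$ of $U'=L^{\otimes m}U$. Split it into its components in $U'$ and $U'^\perp$, and use $(p+p')(p+p')^T\preceq2pp^T+2p'p'^T$. This gives

$$(ww^T)^{\otimes m}\preceq\Pi:=2\operatorname{Proj}_{U'}+2d^{-m}I,\qquad\operatorname{tr}\Pi\le2K+2\le4K .$$

So Lemma A.1 applies to $w$.

*All scales.* Normalizing a vector at most doubles its distance to a given unit vector. Start with $L=I$ and $\lambda=1$, and let $v$ be the normalized guess. On success, $\|u-v\|\le1/4$.

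Next suppose $v$ is a unit vector with $\|u-v\|\le\lambda$, where $\epsilon\le\lambda\le1/4$. Take $L=I-vv^T$, so that $\|Lu\|=\|L(u-v)\|\le\lambda$. The vector $u-v-Lu=(u^Tv-1)v$ has norm $\|u-v\|^2/2\le\lambda/8$. On success, therefore, $\|u-(v+\lambda\widehat w)\|\le\lambda/4$. Replace $v$ by the normalization of $v+\lambda\widehat w$, and halve $\lambda$.

After $O(\log(1/\epsilon))$ stages we have $\|u-v\|\le\epsilon$, with probability at least $p=n^{-O(mK^{1/m})}$.

*Restoring the length.* We have $u=u_1u_c$, where the first coordinate $u_1$ of $u$ is at least $1/\sqrt d$. On success, $v_1\ge1/(2\sqrt d)$ and

$$\|v-v_1u_c\|\le\|v-u\|+|v_1-u_1|\,\|u_c\|\le2\epsilon\sqrt d .$$

Hence $\|v/v_1-u_c\|\le4d\epsilon=\xi$. Clipping $v/v_1$ to $[-1,1]^d$ does not increase this distance.

Let $V$ consist of $\lceil\ln(2K/\delta)/p\rceil$ independent outputs, discarding any run that divides by zero. It misses some class with probability at most $\delta/2$. ∎

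### A.2 Proof of Lemma 5.1

*Strength $b$.* Suppose $K^{1/m}\ge8m$. Then $X=(K/(2m+2))^{1/m}\ge K^{1/m}/4\ge2m$. By Bertrand's postulate there is a prime $p\in(X/2,X]$, so $p>m$ and $p\ge K^{1/m}/8$. Take $r=p$, with coordinates indexed by $i\in\mathbb Z_p$. Let $\mathcal C=\mathbb Z_{2m+2}\times\mathbb Z_p^m$, which has at most $K$ elements, and set

$$\alpha_{c,i}=\frac{c_0}{2m+2}+\frac1p\sum_{j=1}^mc_j\,i^j .$$

The sum $\sum_ce^{2\pi\mathrm i\,\nu^T\alpha_c}$ vanishes unless

$$\sum_i\nu_i\equiv0\pmod{2m+2}\qquad\text{and}\qquad\sum_i\nu_i\,i^j\equiv0\pmod p\quad(1\le j\le m).$$

If $\|\nu\|_1\le2m+1$, the first condition forces $\sum_i\nu_i=0$. The positive and negative parts of $\nu$ are then disjoint multisets in $\mathbb Z_p$ of the same size, at most $m$, with the same first $m$ power sums. Since $p>m$, Newton's identities show that they are equal, and hence empty. So the strength is $2m+1\ge b$.

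*Strength $r$.* Take a prime $p\in(K/2,K]$ and $r=\lfloor\log_8(K/2)\rfloor$. At most $2^r\binom{2r}r\le8^r<p$ vectors $\nu\in\mathbb Z^r$ have $\|\nu\|_1\le r$, and the nonzero ones remain nonzero modulo $p$. By a union bound, some $h\in\mathbb Z_p^r$ has $\nu^Th\not\equiv0\pmod p$ for all the nonzero ones. The offsets $\alpha_c=ch/p$, for $c\in\mathbb Z_p$, have strength $r$.

For the first claim, use whichever available construction has the larger $r$. If the first is unavailable, then $K^{1/m}<8m$. This implies $K^{1/m}=O(\log K)$, as one sees by treating $m\le\ln K$ and $m>\ln K$ separately. ∎

### A.3 Proof of Theorem 5.3

Let $\mathcal U$ be the uniform distribution on $\mathcal X$. Note that $\mathcal D_c\le2q\,\mathcal U$ pointwise, and that $b\le n\le q^8$.

Generate $H$ from two independent uniformly random functions: take $H_0$, and replace its row $H_0(s,\cdot)$ by $h:\mathbb Z_q^r\to\mathbb Z_q$. The blocks and the key are independent of $H_0$. Let $f_0$ be the function obtained by running the algorithm, and then its output program, with the same blocks and coins but with the oracle $H_0$.

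***Step 1 (the blocks hide the key).*** Except with probability $(Qb)^2q^{-r}$, the values of $y$ in the sample are distinct. In that case the values of $w$ are uniform and independent of each other, of the clues and of the $y$'s. Apply Lemma 5.2 to each block. For every $s$, the law of the sample given $s$ is then within total variation distance $((Qb)^2+Q)q^{-r}$ of one fixed law.

***Step 2 (the correct row is not called).*** Fix $x$. Training and then evaluating $f_0(x)$ calls at most $2Q$ rows of $H_0$. If the sample had the fixed law of Step 1, these rows would be independent of $s$. So they include row $s$ with probability at most

$$\big((Qb)^2+3Q\big)q^{-r}\le q^{-r/2}.$$

When they do not, $f(x)=f_0(x)$. Averaging over $x\sim\mathcal U$ gives

$$\mathbb E\max_c\mathcal D_c(f\ne f_0)\le2q^{1-r/2}.\tag{6}$$

***Step 3 ($f_0$ is useless).*** Condition on $s$, $H_0$, the coins, the blocks and their classes. Then $f_0$ is fixed. The values of $h$ outside the at most $Qb$ sampled values of $y$ remain independent and uniform.

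By the Sauer–Shelah lemma, affine classifiers on $f_0$ induce at most $(|\mathcal X|+1)^{Q+1}\le q^{2r(Q+1)}$ functions $\chi:\mathcal X\to\{0,1\}$. For each such $\chi$ and each class $c$,

$$\mathbb E_c\chi=q^{-r}\sum_y\mathop{\mathbb E}_z\chi(z,y,h(y)+c),$$

where $z$ has the clue distribution of class $c$. This is an average of $q^r$ independent variables in $[0,1]$. Its mean over $h$ is within $\gamma/2+Qbq^{-r}\le1/q$ of $\mathbb E_{\mathcal U}\chi$.

By Hoeffding's inequality and a union bound, $|\mathbb E_c\chi-\mathbb E_{\mathcal U}\chi|\le2/q$ for all $\chi$ and $c$, except with probability

$$2Kq^{2r(Q+1)}\exp(-2q^{r-2})\le1/q .$$

On this event every $\chi$ has error $\frac12-\frac12(\mathbb E_{c_1}\chi-\mathbb E_{c_2}\chi)\ge\frac12-\frac2q$ on every binary task. Together with (6),

$$\mathbb E\min_{\mathcal T}\operatorname{err}^{lin}(\mathcal T,f)\ge\frac12-\frac2q-\frac1{2q}-2q^{1-r/2}\ge\frac12-\frac3q.\qquad∎$$

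### A.4 Proof of Theorem 5.4

A query involves $N\le r/4$ points. Densities, inner products and $L^2$ norms below are taken with respect to the uniform distribution.

***Step 1 (the answers hide the key).*** Let $c_l$ be the class of the block containing point $l$, and let $p_{s,c}$ be the density of the clue. The $N$ points have density

$$P_s=\mathop{\mathbb E}_{(c_l)}\Big[\prod_lp_{s,c_l}(z_l)\sum_{\lambda\in\mathbb Z_q^N}e^{2\pi\mathrm i\sum_l\lambda_l(w_l-s^Ty_l-c_l)/q}\Big].$$

By Lemma 5.2, the term with $\lambda=0$ is a density $\bar P$ that does not depend on $s$. Write $P_s=\bar P+R_s$.

As a function of the $y$'s and $w$'s, $R_s$ involves only the frequencies $(-\lambda_ls,\lambda_l)_l$ with $\lambda\ne0$. Since $q$ is prime, any such frequency determines $s$. So the functions $R_s$ are orthogonal to each other and to $\bar P$, and

$$\|R_s\|_2^2\le\|P_s\|_2^2\le\|P_s\|_\infty\le(2q)^N\le q^{r/2}.$$

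By Bessel's inequality, a query $\psi$ has $|\langle\psi,R_s\rangle|>1/Q$ for at most $Q^2q^{r/2}$ keys.

Answer $\langle\psi,\bar P\rangle$ whenever this is within $1/Q$ of the truth, and answer exactly otherwise. Fix the coins, and let $\bar f$ be the output when all answers are computed from $\bar P$. It does not depend on $s$. It is the actual output for all but a fraction $Q^3q^{-r/2}\le q^{-r/5}$ of the keys.

***Step 2 (a fixed representation is useless).*** Let $\mathcal D^0_{s,c}$ be $\mathcal D_c$ with the clue made uniform, and let $\mu^0_{s,c}$ be the mean of $\bar f$ under it. The density of $\mathcal D^0_{s,c}$ is $1+R_{s,c}$, where $\|R_{s,c}\|_2^2=q-1$. For fixed $c$, the functions $R_{s,c}$ are orthogonal by the argument above. Applying Bessel's inequality to each coordinate of $\bar f$ gives

$$\sum_s\|\mu^0_{s,c}-\mathbb E_{\mathcal U}\bar f\|^2\le qQ^2 .$$

So, for all but a fraction $KqQ^2q^{-r/2}\le q^{2-3r/10}$ of the keys, every $\mu^0_{s,c}$ is within $q^{-r/4}$ of $\mathbb E_{\mathcal U}\bar f$. The two exceptional fractions sum to less than $1/q$.

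Fix any other key and a binary task. Let $v$ be the difference of the two rows of a classifier, so $\|v\|\le2Q$. Both losses $\ell$ are convex and nonnegative, and satisfy $\ell(a)\ge1-|a|$. Since $\mathcal D_c\ge(1-\gamma)\mathcal D^0_{s,c}$, Jensen's inequality gives

$$\begin{aligned}\tfrac12\mathbb E_{c_1}\ell(v^T\bar f)+\tfrac12\mathbb E_{c_2}\ell(-v^T\bar f)&\ge(1-\gamma)\,\ell\Big(\tfrac12v^T(\mu^0_{s,c_1}-\mu^0_{s,c_2})\Big)\\&\ge(1-\gamma)\big(1-2Qq^{-r/4}\big)\ge1-\frac2q.\qquad∎\end{aligned}$$
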